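# Attainable extremal correlation matrices for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrices formed by the extremal correlation coefficients of Kim & Kokoszka (2024) for several samples of curves. These matrices need not be positive semidefinite, even at the population level. If the curves share a tail index $\alpha>2$ but their tail scales may differ, every symmetric matrix with unit diagonal and other entries in $(-1,1)$ occurs. If the scales are equal, the matrix lies entrywise within an explicit, optimal constant of a positive semidefinite matrix. This determines the least possible eigenvalue in dimension $d$ up to $O(1/d)$. We also show that entries up to a constant multiple of $d^{-1/\alpha}$ can be prescribed freely, and we find the exact threshold for a random pattern of signs.

## 1. Introduction

When extreme events are studied across many assets or locations, their dependence is usually reported as a matrix of pairwise coefficients. For functional data, Kim & Kokoszka (2024) introduced the extremal correlation coefficient, which compares two curves on the days when at least one of them is large. They showed that it shares several properties with the Pearson correlation, and they displayed its matrix for nine sectors of the stock market after transforming the data to tail index $\alpha=3$. A natural next step would be to use such a matrix for principal components or partial correlations, which presuppose that it is positive semidefinite.

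This paper asks what constraints the entries of this matrix place on one another. We address two questions: (i) how far from positive semidefinite can the matrix be? (ii) how large can its entries be if they are to be prescribed independently? For example, nine identically distributed curves with $\alpha=3$ can have all extremal correlations equal to $-1/3$, whereas a common Pearson correlation of nine variables is at least $-1/8$.

Such questions have been studied for other coefficients. Matrices of tail dependence coefficients are treated by Embrechts et al. (2016), Fiebig et al. (2017) and Janßen et al. (2023), and Spearman matrices by Wang & Zhang (2026). Closest to our setting is the tail pairwise dependence matrix of Cooley & Thibaud (2019), which builds on Larsson & Resnick (2012) and was extended to all tail indices by Kiriliouk & Zhou (2022). For nonnegative vectors, it ranges over the completely positive matrices. All these population matrices are positive semidefinite. It has long been known that correlations estimated pair by pair can form an indefinite matrix, see Devlin et al. (1975). We know of no earlier result on which extremal correlation matrices are attainable.

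We show that the answer depends on the tail scales of the curves. With arbitrary scales there is essentially no constraint. With equal scales, we obtain a sharp inequality between the extremal correlation and the functional version of the tail pairwise dependence matrix. It implies that the least eigenvalue, $-5/3$, in the example above is within $0.011$ of the worst possible.

The main mathematical difficulty is that the threshold changes from pair to pair. The two extremal variances in the denominator therefore depend on the pair, and they can differ from each other even for identically distributed curves. We first prove a pointwise inequality that suffices when they agree. A convexity argument then adds a remainder term that absorbs their difference.

## 2. Regular variation of several curves

Let $X=[X_1,\ldots,X_d]^\top$ be a random element of $(L^2)^d$, with norm $\max_i\|x_i\|$. Following Hult & Lindskog (2006), $X$ is regularly varying with index $-\alpha$ if $nE[f\{X/b(n)\}]\to\int f\,d\mu$ for all bounded continuous $f$ that vanish near the origin. Here $b(n)\to\infty$, and the exponent measure $\mu$ is finite on sets bounded away from the origin and satisfies $\mu(t\,\cdot)=t^{-\alpha}\mu(\cdot)$. We work under the following assumption throughout.

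**Assumption 1.** The element $X$ has mean zero and is regularly varying with index $-\alpha$, $\alpha>2$. Moreover, $\mu(\|x_i\|>1)>0$ for each $i$.

The *extremal correlation matrix* $R=(\rho_{ij})$ consists of the coefficients of Kim & Kokoszka (2024),
$$
\rho_{ij}=\frac{\int_{\mathcal A}\langle x,y\rangle\,d\mu_{ij}}{\left(\int_{\mathcal A}\|x\|^2d\mu_{ij}\int_{\mathcal A}\|y\|^2d\mu_{ij}\right)^{1/2}},\qquad \mathcal A=\{(x,y):\|x\|\vee\|y\|>1\},
$$
where $\mu_{ij}$ is the exponent measure of $[X_i,X_j]^\top$.

By the polar decomposition of $\mu$, there is a bounded random element $V$ of $(L^2)^d$ such that, away from the origin and up to a constant factor,
$$
\mu(\cdot)=E\int_0^\infty I(rV\in\cdot)\,\alpha r^{-\alpha-1}dr. \tag{1}
$$
We call any such $V$ a *generator*. With $M_{ij}=\|V_i\|\vee\|V_j\|$, put
$$
m_i=E\|V_i\|^\alpha,\qquad s_{ij}=E\big[\langle V_i,V_j\rangle M_{ij}^{\alpha-2}\big],\qquad q_{ij}=E\big[\|V_i\|^2M_{ij}^{\alpha-2}\big]. \tag{2}
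$$

**Proposition 1.** (i) For any generator, $\rho_{ij}=s_{ij}/(q_{ij}q_{ji})^{1/2}$.

(ii) If $V$ is bounded and all $m_i>0$, some $X$ satisfying Assumption 1 has a generator with the same moments (2) as $V$.

(iii) Given bounded $V^{(1)},\ldots,V^{(N)}$ and weights $w_l\ge0$, there is a bounded $V$, their *superposition*, whose moments (2) are the weighted sums of theirs.

*Proof.* The measure $\mu_{ij}$ is the image of $\mu$ under the coordinate projection. If $\psi$ is continuous and homogeneous of degree two, integrating over $r>1/M_{ij}$ in (1) gives
$$
\int_{\mathcal A}\psi\,d\mu_{ij}=\frac{\alpha}{\alpha-2}E\big[\psi(V_i,V_j)M_{ij}^{\alpha-2}\big].
$$
This proves (i). For (ii), take $X=\epsilon ZV$ with independent factors, where $\epsilon$ is a symmetric sign and ${\rm pr}(Z>z)=z^{-\alpha}$ for $z\ge1$. With $b(n)=n^{1/\alpha}$, it has generator $\epsilon V$. For (iii), draw $l$ uniformly and take $V=(Nw_l)^{1/\alpha}V^{(l)}$. ∎

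All our constructions use real coordinates $V_i$, identified with multiples of one fixed unit curve. The results below therefore also hold for random vectors in $\mathbb R^d$.

**Definition 1.** We say that $X$ has *equal tail scales* if ${\rm pr}(\|X_i\|>t)/{\rm pr}(\|X_j\|>t)\to1$ as $t\to\infty$ for all $i,j$, that is, if $m_1=\cdots=m_d$. The set of extremal correlation matrices of such $X$ is denoted by $\mathcal R_d(\alpha)$.

Finally, let $x^*=\|x\|^{\alpha/2-1}x$ be the power transformation to tail index two, and put
$$
\tau_{ij}=E\langle V_i^*,V_j^*\rangle/(m_im_j)^{1/2}.
$$
The matrix $T=(\tau_{ij})$ is a Gram matrix with unit diagonal. It is determined by $\mu$, because the integrands are homogeneous of degree $\alpha$. It is the normalized functional version of the matrix of Kiriliouk & Zhou (2022).

## 3. Extremal correlation matrices

The theorems of this section are proved in the Supplementary material. We begin with unrestricted tail scales.

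**Theorem 1.** For every $\alpha>2$, every symmetric matrix with unit diagonal and off-diagonal entries in $(-1,1)$ is the extremal correlation matrix of some $X$ satisfying Assumption 1.

For equal tail scales we need two constants. Put
$$
c_\alpha=\max_{0\le z\le1}\frac{2(z-z^{\alpha/2})}{1+2z^{\alpha/2}+z^2},\qquad \kappa_\alpha=\Big\{1+\frac{c_\alpha(1-z_\alpha)}2\Big\}^2, \tag{3}
$$
where $z_\alpha\in(0,1)$ is the maximizer. It is unique because the numerator minus $c_\alpha$ times the denominator is strictly concave. The constant $c_\alpha$ increases from $0$ to $1$ as $\alpha$ runs from $2$ to $\infty$. The following inequality is our main result.

**Theorem 2.** If $X$ has equal tail scales, then for all $i,j$,
$$
|\rho_{ij}-\kappa_\alpha\tau_{ij}|\le c_\alpha .
$$
Both values $\rho_{ij}=\pm c_\alpha$ occur with $\tau_{ij}=0$.

Although Theorem 2 concerns one pair at a time, it gives sharp bounds for the whole matrix.

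**Theorem 3.** (i) Every $R\in\mathcal R_d(\alpha)$ satisfies
$$
\lambda_{\min}(R)\ge1-\kappa_\alpha-(d-1)c_\alpha . \tag{4}
$$
The infimum of $\lambda_{\min}$ over $\mathcal R_d(\alpha)$ is negative for every $d\ge3$, and it differs from the right side of (4) by $O(1/d)$.

(ii) Every $R\in\mathcal R_d(\alpha)$ is within $c_\alpha$ of a positive semidefinite matrix in the entrywise maximum norm. No smaller constant works for all $d$.

(iii) The matrix with unit diagonal and all other entries equal to $r$ belongs to $\mathcal R_d(\alpha)$ for every $d$ if and only if $-c_\alpha\le r\le1$.

We turn to the second question of the introduction. Pearson correlations can be prescribed freely in $[-r,r]$ only if $r\le1/(d-1)$. For a random pattern of signs, the critical size is $d^{-1/2}/2$, by the result of Füredi & Komlós (1981). For extremal correlations, both critical sizes have order $d^{-1/\alpha}$.

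**Theorem 4.** (i) The set $\mathcal R_d(\alpha)$ contains every symmetric matrix with unit diagonal whose other entries are at most $2c_\alpha(1+3c_\alpha)^{-1}d^{-1/\alpha}$ in absolute value.

(ii) Let $S$ be a symmetric $d\times d$ matrix with zero diagonal and independent symmetric signs above the diagonal. Put $C_\alpha=2(\alpha-1)^{1-1/\alpha}/\alpha$. Then, as $d\to\infty$,
$$
{\rm pr}\big\{I_d+\lambda d^{-1/\alpha}S\in\mathcal R_d(\alpha)\big\}\to\begin{cases}1,&0\le\lambda<C_\alpha,\\0,&\lambda>C_\alpha.\end{cases}
$$

Part (ii) shows that the order in part (i) cannot be improved. For $\lambda>0$, Wigner's semicircle law implies that asymptotically half of the eigenvalues of the matrix in (ii) are negative.

**Table 1.** *The constants in Theorems 2–4.*

| $\alpha$ | 2.5 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $z_\alpha$ | 0.249 | 0.280 | 1/3 | 0.377 | 0.520 |
| $c_\alpha$ | 0.103 | 0.192 | 1/3 | 0.440 | 0.716 |
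| $\kappa_\alpha$ | 1.079 | 1.143 | 100/81 | 1.293 | 1.373 |
| $C_\alpha$ | 1.020 | 1.058 | 1.140 | 1.213 | 1.445 |

## 4. Examples

The worst cases in Theorems 2 and 3 have a simple form. On an extreme day, a minority of the curves move strongly in one direction and the others move less strongly in the opposite direction.

**Lemma 1.** Let $0<z<1$ and $y=z^{\alpha/2}$. Suppose that $V$ is exchangeable, with coordinates in $\{1,-z\}$. Put $m=m_1$ and $\eta={\rm pr}(V_1=1,V_2=-z)$. Then, for $i\ne j$,
$$
1-\rho_{ij}=\frac{\eta(1+z)^2}{m+\eta(z^2-y^2)},\qquad 1-\tau_{ij}=\frac{\eta(1+y)^2}{m}.
$$

*Proof.* Only outcomes with $V_i\neq V_j$ contribute to the differences
$$
q_{ij}-m=\eta(z^2-y^2),\qquad q_{ij}-s_{ij}=\eta(1+z)^2,\qquad m-E(V_i^*V_j^*)=\eta(1+y)^2 .
$$
Since $q_{ij}=q_{ji}$, the claim follows. ∎

*Example 1.* Let the $V_i$ be independent, with $z=z_\alpha$ and ${\rm pr}(V_i=1)=y/(1+y)$. Then $m=y$ and $\eta=y/(1+y)^2$. In every dimension, $\tau_{ij}=0$ and $\rho_{ij}=-c_\alpha$ for all $i\ne j$.

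*Example 2.* Let $1\le k<d/2$ and $y=k/(d-k)$. Place the value $1$ at $k$ uniformly chosen coordinates and $-z$ at the others. Then $m=y$ and $\eta=y/\{(1-1/d)(1+y)^2\}$, so the common off-diagonal entry $\rho$ satisfies
$$
1-\rho=\frac{(1+z)^2}{(1-1/d)(1+y)^2+z^2-y^2}. \tag{5}
$$
The stock market application of Kim & Kokoszka (2024) has $d=9$ and $\alpha=3$. For these values, $k=1$ gives $z=1/4$ and $\rho=-1/3$. The least eigenvalue is $-1.667$, and the bound (4) is $-1.677$.

## 5. Discussion

The indefiniteness found here belongs to the population matrix, so it persists under consistent estimation. We make no claim about the particular matrix estimated by Kim & Kokoszka (2024). Their power transformation equalizes tail indices but not tail scales, and Theorems 1 and 2 show that the scales should be equalized as well. Table 1 then favours a target index close to two. When a positive semidefinite matrix is required, $T$ can be used, and Theorem 2 bounds the resulting change.

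Using another symmetric norm $N$ of $(\|x\|,\|y\|)$ in the threshold does not restore positive semidefiniteness. If $N(1,1)=1$, then $N(1,z)\ge(1+z)/2>z^{1/2}$. In Example 1, the numerator becomes $-2\eta\{zN(1,z)^{\alpha-2}-y\}<0$ for all pairs and all $d$.

We have not obtained an exact description of $\mathcal R_d(\alpha)$ for fixed $d\ge3$, nor the best constant in Theorem 4(i).

---

# Supplementary material

## A. Preliminary results

Write $c=c_\alpha$, $\kappa=\kappa_\alpha$ and $\beta=\alpha/2-1$. For $z\in[-1,1]$, put $y={\rm sgn}(z)|z|^{\alpha/2}$ and $e=(z^2-y^2)^{1/2}$. Then
$$
(1+z)^2=(1+y)^2+e^2+2(z-y). \tag{A1}
$$
By (3), the function $f(z)=(1+z)^2/\{(1+y)^2+e^2\}$ attains its maximum $1+c$ over $[0,1]$ at $z_0=z_\alpha$. Let $y_0,e_0$ be the corresponding values of $y,e$, and put
$$
a=\frac{(1+c)(1+y_0)}{1+z_0},\qquad b=\frac{(1+c)e_0}{1+z_0}.
$$
The identity $(1+z)(1+y)=1+2y+z^2+(z-y)(1-z)$ gives $a=1+c(1-z_0)/2$. Hence
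$$
a^2=\kappa>1,\qquad a^2+b^2=1+c. \tag{A2}
$$

**Lemma A1.** For $z\in[-1,1]$, we have $1+z\le a(1+y)+be$.

*Proof.* For $z\le0$, this follows from $z\le y$ and $a>1$. For $z>0$, we must show that $\psi(z)=z-ay-be$ is at most $a-1$. The equations $f(z_0)=1+c$ and $f'(z_0)=0$ give $\psi(z_0)=a-1>0$ and $\psi'(z_0)=0$.

Substitute $z^\beta=\sin\varphi$, with $0<\varphi\le\pi/2$. Then
$$
\psi=(\sin\varphi)^{1/\beta}\ell(\varphi),\qquad \ell(\varphi)=1-a\sin\varphi-b\cos\varphi .
$$
The function $\ell$ is convex and $\ell(\pi/2)<0$, so $\{\ell>0\}$ is an interval. We have $\ell''=1-\ell$ and $\ell'^2+(1-\ell)^2=1+c$. On that interval, therefore, $\ell\ell''-\ell'^2=-\ell-c<0$. Thus $\log\psi$ is concave in $\varphi$ wherever $\psi>0$, and its stationary point is a global maximum. ∎

For $0\le z<1$, define
$$
p=\frac{z-y}{1-y^2},\qquad h=\frac{1+y}{1-y},\qquad g=\frac{e}{(1-y^2)^{1/2}} .
$$
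The next lemma is used to prove Lemma A3.

**Lemma A2.** There is $z^*\in(0,1)$ such that $p$ increases from $0$ to a value $p^*$ on $[0,z^*]$ and decreases afterwards. On $[0,z^*]$, we have $h=H(p)$ and $g=G(p)$, where $H$ and $G$ are continuous and convex on $[0,p^*]$. For $z>z^*$, we have $h\ge H(p)$ and $g\ge G(p)$.

*Proof.* Let $Q_1=(1-z^\alpha)/(1-z^\beta)$ and $Q_2=\{Q_1(1+z^\beta)\}^{1/2}$. Direct substitution gives $z=pQ_1$ and $g=pQ_2$. With $u=\log z$,
$$
\frac{d^2}{du^2}\log Q_1=\frac{\beta^2}{4\sinh^2(\beta u/2)}-\frac{\alpha^2}{4\sinh^2(\alpha u/2)}>0,
$$
because $\beta<\alpha$ and $t^{-1}\sinh t$ increases for $t>0$. Also, $\log Q_1\to0$ as $u\to-\infty$. Thus $\log Q_1$ is convex and increasing in $u$, and so is $\log Q_2$.

It follows that $\log p=u-\log Q_1$ is strictly concave in $u$. Its slope tends to $1$ as $u\to-\infty$ and to $(2-\alpha)/4<0$ as $u\to0$. This gives $z^*$.

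On $(0,z^*)$, the variable $u$ is an increasing convex function of $\log p$. Hence $Q_l=\Lambda_l(\log p)$, where $\Lambda_l$ is positive, increasing and convex, for $l=1,2$. The derivative of $p\Lambda_l(\log p)$ is $(\Lambda_l+\Lambda_l')(\log p)$, which increases with $p$. So $z$ and $g$ are convex in $p$. The same holds for $h$, which is an increasing convex function of $z$.

Finally, for $z>z^*$, there is $z'<z^*$ with the same value of $p$. Both $h$ and $Q_2$ are larger at $z$ than at $z'$, which proves the last claim. ∎

The following lemma supplies the remainder term mentioned in the introduction.

**Lemma A3.** Let $\nu\ge0$ and $0\le r\le1$. Suppose that
$$
2(z-y)\le\nu(1+y)^2+re^2 \tag{A3}
$$
for $z\in[0,1]$. Then there is $v\ge0$ such that, for all $z\in[-1,1]$,
$$
2(z-y)\le\nu(1+y)^2+re^2-r\{e-v(1-y^2)^{1/2}\}^2. \tag{A4}
$$

*Proof.* By (A3), $\Phi(p)=2p-\nu H(p)-rG(p)^2\le0$ on $[0,p^*]$. Let $p_1$ maximize $\Phi$, and put $v=G(p_1)$. For $p\in[0,p^*]$ and $0<t<1$, convexity of $H$ and of $G\ge0$ gives
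$$
\begin{aligned}
0&\ge\Phi\{p_1+t(p-p_1)\}-\Phi(p_1)\\
&\ge t\big[2(p-p_1)-\nu\{H(p)-H(p_1)\}-2rv\{G(p)-v\}\big]-rt^2\{G(p)-v\}^2 .
\end{aligned}
$$
Dividing by $t$ and letting $t\to0$, we obtain
$$
2p-\nu H(p)-2rvG(p)+rv^2\le\Phi(p_1)\le0 .
$$
By Lemma A2, $2p\le\nu h+2rvg-rv^2$ for every $z\in[0,1)$. This is (A4) divided by $1-y^2$. At $z=0$, it gives $\nu\ge rv^2$.

At the point $-z$, where $0<z<1$, inequality (A4) reads
$$
-2p\le\nu/h+2rvg-rv^2,
$$
with $p,h,g$ evaluated at $z$. The right side is at least $-v^2(1-1/h)=-2v^2y/(1+y)$. It therefore suffices to show that $z/y-1\ge v^2(1-y)$.

Put $\theta=2/\alpha$, so that $z=y^\theta$. Concavity gives $y^{2\theta}\le1-\theta+\theta y^2$. Hence $g^2\le1-\theta$ everywhere, and in particular $v^2\le1-\theta$. Convexity gives $z/y-1=y^{\theta-1}-1\ge(1-\theta)(1-y)$, as required. The endpoints $z=\pm1$ follow by continuity. ∎

## B. Proofs of Theorems 2 and 3 in Section 3

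*Proof of Theorem 2.* The case $i=j$ follows from (A2). Take $(i,j)=(1,2)$, normalize $m_1=m_2=1$, and drop the subscripts on $\rho$, $\tau$ and $s$. Replacing $V_2$ by $-V_2$ changes the signs of both $\rho$ and $\tau$, so it suffices to prove that
$$
\rho\le r:=\kappa\tau+c .
$$
This is trivial if $r\ge1$. If $\tau=-1$, then $V_2=-V_1$ almost surely, and $\rho=-1\le r$ by (A2). Assume therefore that $r<1$ and $t:=1+\tau>0$.

By (A2), $1+r=a^2t+b^2$. Lemma A1 and the Cauchy–Schwarz inequality give
$$
(1+z)^2\le(1+r)\{(1+y)^2/t+e^2\}.
$$
By (A1), inequality (A3) thus holds on all of $[-1,1]$, with $\nu=(1+r)/t-1>0$. Note that $\nu t=r-\tau$.

Let $M=\|V_1\|\vee\|V_2\|$. Let $\epsilon$ be a random sign whose conditional mean given $V$ is the cosine of the angle between $V_1$ and $V_2$, taken to be zero if either vanishes. Put $z=\epsilon(\|V_1\|\wedge\|V_2\|)/M$, with $0/0=0$, and write $\tilde E(\cdot)=E(M^\alpha\,\cdot)$. Then
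$$
\tilde Ez=s,\qquad \tilde Ey=\tau,\qquad \tilde E(1+y^2)=2,\qquad\tilde E(1+y)^2=2t .
$$
Let $I_1$ and $I_2$ be the indicators of $\{\|V_1\|<\|V_2\|\}$ and $\{\|V_2\|<\|V_1\|\}$, and put $\Delta_l=\tilde E(e^2I_l)$. Then
$$
q_{12}=1+\Delta_1,\qquad q_{21}=1+\Delta_2,\qquad \tilde Ee^2=\Delta_1+\Delta_2 .
$$

If $r\le0$, applying $\tilde E$ to (A3) gives
$$
2s\le r(q_{12}+q_{21})\le2r(q_{12}q_{21})^{1/2},
$$
which is the claim.

Suppose now that $0<r<1$. Since $m_1=m_2=1$, the quantity
$$
\delta=\tilde E\{(1-y^2)I_l\}=1-E(\|V_1\|\wedge\|V_2\|)^\alpha
$$
is the same for $l=1,2$, and $\Delta_l\le\delta\le1$. By the reverse triangle inequality on each of the two events, for any $v\ge0$,
$$
\tilde E\{e-v(1-y^2)^{1/2}\}^2\ge\sum_{l=1}^2(\Delta_l^{1/2}-v\delta^{1/2})^2\ge\tfrac12(\Delta_1^{1/2}-\Delta_2^{1/2})^2\ge(q_{12}^{1/2}-q_{21}^{1/2})^2 .
$$
The last step holds because $x\mapsto(1+x^2)^{1/2}$ has Lipschitz constant $2^{-1/2}$ on $[0,1]$. Applying $\tilde E$ to (A4) now gives
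$$
2s\le r(q_{12}+q_{21})-r(q_{12}^{1/2}-q_{21}^{1/2})^2=2r(q_{12}q_{21})^{1/2}.
$$
This proves the inequality. Example 1 attains $\rho=-c$ with $\tau=0$, and changing the sign of one coordinate gives $\rho=c$. ∎

*Proof of Theorem 3.* (i) The matrix $R-\kappa T$ has diagonal entries $1-\kappa$, and its other entries are bounded in absolute value by $c$. Since $T$ is positive semidefinite, Gershgorin's theorem gives (4).

In Example 2, $R$ has the eigenvalue $d-(d-1)(1-\rho)$. By (5) and (A1), it is negative exactly when $2(d-1)(z-y)>z^2-y^2$. This holds because $0<y<z<1$, so $k=1$ gives an indefinite matrix for every $d\ge3$.

For large $d$, take $k$ to be the integer nearest to $dy_0/(1+y_0)$. Then $z=z_0+O(1/d)$, and $f(z)=1+c+O(d^{-2})$ because $f'(z_0)=0$. Expanding (5),
$$
1-\rho=1+c+\frac{(1+c)(1+y_0)^2}{d\{(1+y_0)^2+e_0^2\}}+O(d^{-2})=1+c+\frac\kappa d+O(d^{-2}).
$$
The eigenvalue is therefore $1-\kappa-(d-1)c+O(1/d)$.

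(ii) By Theorem 2, $\kappa T$ is within $c$ of $R$. In Example 1, the average entry of $R$ tends to $-c$, whereas a positive semidefinite matrix has a nonnegative average entry.

(iii) The condition is necessary by (4), applied to the eigenvalue $1+(d-1)r$ as $d\to\infty$. For sufficiency, increase ${\rm pr}(V_i=1)$ in Example 1 continuously to one. By Lemma 1, the common coefficient moves continuously from $-c$ to $1$, and it does not depend on $d$. ∎

## C. Proofs of Theorems 1 and 4 in Section 3

*Proof of Theorem 1.* Let $(r_{ij})$ be the target matrix. Fix $N>\alpha/(\alpha-2)$, and for $t>1$ put $t_k=t^{N^k}$. For $k=1,\ldots,d$, define $V^{(k)}$ as follows. Its coordinates $i<k$ are independent signs with means $u_{ik}\in[-1,1]$, its $k$th coordinate is $t_k$, and its other coordinates vanish. For $i<j$, the superposition with unit weights has
$$
s_{ij}=u_{ij}t_j^{\alpha-1}+\sum_{k>j}u_{ik}u_{jk},\qquad q_{ij}=t_i^\alpha+t_j^{\alpha-2}+d-i-1,\qquad q_{ji}=t_j^\alpha+d-j .
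$$
The last two quantities do not depend on the means. By the choice of $N$, $t_j^{1-\alpha}(q_{ij}q_{ji})^{1/2}\to1$ as $t\to\infty$. Choose $t$ so large that
$$
t_j^{1-\alpha}\{|r_{ij}|(q_{ij}q_{ji})^{1/2}+d\}\le1\qquad(i<j).
$$
Successively for $j=d,d-1,\ldots,2$, and for all $i<j$, set
$$
u_{ij}=t_j^{1-\alpha}\Big\{r_{ij}(q_{ij}q_{ji})^{1/2}-\sum_{k>j}u_{ik}u_{jk}\Big\}.
$$
By induction, these numbers lie in $[-1,1]$. They give $\rho_{ij}=r_{ij}$. ∎

*Proof of Theorem 4(i).* Let $U$ be symmetric, with zero diagonal and entries in $[-1,1]$. Draw an index $K$ uniformly. Given $K$, let $\epsilon_1,\ldots,\epsilon_d$ be independent signs with means $U_{1K},\ldots,U_{dK}$. For $t\ge1$, let $V(U,t)$ have $K$th coordinate $(td)^{1/\alpha}$ and other coordinates $\epsilon_j$. For $i\ne j$, its moments are
$$
s_{ij}=2t^{1-1/\alpha}d^{-1/\alpha}U_{ij}+\frac{(U^2)_{ij}}d,\qquad q_{ij}=t+\frac{(td)^{1-2/\alpha}+d-2}{d}. \tag{C1}
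$$

To cancel the quadratic term, let $\xi$ be the vector of Example 1, independent of $K$ and the signs. Rescale it so that its moments are $s_{ij}=-1$ and $q_{ij}=1/c$. The vector with coordinates $\xi_j\epsilon_j$ then has $s_{ij}=-(U^2)_{ij}/d$ and $q_{ij}=1/c$. Its superposition with $V(U,1)$, with unit weights, is a vector $W(U)$ satisfying
$$
s_{ij}=2d^{-1/\alpha}U_{ij},\qquad q_{ij}=q\le3+1/c, \tag{C2}
$$
where $q$ does not depend on $U$, $i$ or $j$. In each of these vectors the $m_i$ are equal. Hence $I_d+2q^{-1}d^{-1/\alpha}U\in\mathcal R_d(\alpha)$, which proves the claim. ∎

*Proof of Theorem 4(ii).* Füredi & Komlós (1981) showed that $d^{-1/2}\|S\|_{\rm op}\to2$ in probability. For $i\neq j$, the entry $(S^2)_{ij}$ is a sum of $d-2$ independent symmetric signs. By Hoeffding's inequality and a union bound, with probability tending to one,
$$
\|S\|_{\rm op}\le3d^{1/2},\qquad\max_{i\ne j}|(S^2)_{ij}|\le d^{1/2}\log d. \tag{C3}
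$$
We fix $S$ satisfying (C3). All error terms below are uniform over such $S$.

Suppose first that $\lambda<C_\alpha$. For $0\le u\le1$, let $U'$ have zero diagonal and other entries $-u^2(S^2)_{ij}/(d^{1/2}\log d)$. Superpose $V(uS,\alpha-1)$ with weight one and $W(U')$ with weight $\frac12d^{1/\alpha-1/2}\log d$, which tends to zero. By (C1) and (C2), the quadratic terms cancel exactly, and
$$
\rho_{ij}=u\,\frac{2(\alpha-1)^{1-1/\alpha}}{\alpha+o(1)}\,d^{-1/\alpha}S_{ij}.
$$
The $o(1)$ term does not depend on $u$, $i$ or $j$. For large $d$, some $u\in[0,1]$ therefore gives $\rho_{ij}=\lambda d^{-1/\alpha}S_{ij}$ for all $i\neq j$.

For the converse, we show that for all $x\in(L^2)^d$,
$$
F(x):=\sum_{i,j}S_{ij}\langle x_i,x_j\rangle(\|x_i\|\vee\|x_j\|)^{\alpha-2}\le\{C_\alpha+o(1)\}\,d^{1-1/\alpha}\sum_i\|x_i\|^\alpha. \tag{C4}
$$
By homogeneity, assume that $\sum_i\|x_i\|^\alpha=1$. Write $(\cdot,\cdot)$ and $|\cdot|$ for the Hilbert inner product and norm on $(L^2)^d$, and put $w_i=\|x_i\|^{\alpha-2}x_i$. A maximum of two numbers is their sum minus their minimum, so
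$$
F(x)=2(x,Sw)-{\rm tr}(SD),\qquad D_{ij}=\langle x_i,x_j\rangle(\|x_i\|\wedge\|x_j\|)^{\alpha-2}.
$$
The first term is built from the kernel of the covariation, see Samorodnitsky & Taqqu (1994, § 2.7). The matrix $D$ has trace one, and it is positive semidefinite by the Schur product theorem. Hence $|{\rm tr}(SD)|\le3d^{1/2}=o(d^{1-1/\alpha})$.

Let $J$ index the $N=\lceil d^{1/4}\rceil$ largest norms $\|x_i\|$, and put $\omega=\sum_{i\in J}\|x_i\|^\alpha$. A subscript $J$ or $J^c$ means that the other coordinates are set to zero. Decompose
$$
(x,Sw)=(x,Sw_{J^c})+(x_J,Sw_J)+(x_{J^c},Sw_J).
$$
Hölder's inequality gives $|x|\le d^{1/2-1/\alpha}$. Outside $J$ we have $\|x_i\|^\alpha\le1/N$, so $|w_{J^c}|^2\le N^{-(1-2/\alpha)}$. The first term is therefore $o(d^{1-1/\alpha})$. The second term is at most $N^2=o(d^{1-1/\alpha})$.

For the third term, we have $|x_{J^c}|\le d^{1/2-1/\alpha}(1-\omega)^{1/\alpha}$. Also, $|w_J|^2=\sum_{i\in J}\|x_i\|^{2\alpha-2}\le\omega^{2-2/\alpha}$, because $2-2/\alpha>1$. By (C3),
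$$
|Sw_J|^2=\sum_{i,j\in J}(S^2)_{ij}\langle w_i,w_j\rangle\le(d+Nd^{1/2}\log d)\,|w_J|^2 .
$$
The third term is thus at most $\{1+o(1)\}d^{1-1/\alpha}\omega^{1-1/\alpha}(1-\omega)^{1/\alpha}$. The maximum of $2\omega^{1-1/\alpha}(1-\omega)^{1/\alpha}$ over $[0,1]$ is $C_\alpha$, which proves (C4).

Finally, suppose that $I_d+\lambda d^{-1/\alpha}S\in\mathcal R_d(\alpha)$, and take a generator with all $m_i=1$. Then $q_{ij}\ge1$, so $S_{ij}s_{ij}\ge\lambda d^{-1/\alpha}$ for $i\ne j$. Summing and applying (C4),
$$
\lambda d^{-1/\alpha}d(d-1)\le E\{F(V)\}\le\{C_\alpha+o(1)\}d^{2-1/\alpha}.
$$
For $\lambda>C_\alpha$, this is impossible when $d$ is large. ∎
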